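\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\osc}{osc}

\title{Sharp consensus times for scalar opinions of two populations\\ with a long coupling delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case consensus time of two Hegselmann--Krause populations whose leaders influence each other, in both directions, with a large delay $\tau$. Opinions are scalar and the influence functions are positive and locally Lipschitz; no symmetry, monotonicity or smallness is required. The answer is governed by one explicit function $c$ of the opinion. If $c$ is constant on no interval, a fixed accuracy is reached in a time of order exactly $\tau^2$, against $\tau^3$ when $c$ is constant, as in the linear model. For analytic influence functions, the time needed to halve a range $I$ of opinions has order $\tau^3/(1+\tau\osc_I c)$. If $c$ is $C^1$ and $c'$ has no zeros, the largest possible spread of the opinions held after time $t$ is asymptotic to $4\tau^2/(t\min|c'|)$ for $\tau^2\ll t\ll\tau^3$. Analogous results hold on every fixed strongly connected network whose links have delay $0$ or $\tau$, not all $0$.
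\end{abstract}

\section{Introduction}

In the Hegselmann--Krause model \cite{HK}, each agent moves its opinion toward those it receives from the others. When opinions take time to arrive, two questions come up: whether consensus survives, and how much it is postponed. For positive influence functions the first is well understood. After results for small delays, see e.g.\ \cite{CPP}, consensus was proved for transmission delays of any size \cite{Has,RC,ContP}, and then in the presence of leaders, directed networks and communication failures \cite{CP,CCP1,ChoiCP,CCP2}. These works say much less about the second question. Their arguments contract the diameter over one time window after another, by a relative amount that is exponentially small in the delay $\tau$. For instance, \cite[Theorem 2.1]{CCP1} bounds the consensus time on a strongly connected network by a quantity of the form $e^{C\tau}$.

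Here we answer the second question for the model of Cicolani and Pignotti \cite{CP}, with scalar opinions and a long delay. Two populations, of $N\ge2$ and $M\ge2$ agents, have opinions $x_i(t),y_j(t)\in\RR$. Their leaders are the first $k$ and the first $h$ agents respectively, with $1\le k\le N$ and $1\le h\le M$. Writing $x_j^\tau=x_j(t-\tau)$ and $y_j^\tau=y_j(t-\tau)$, the system is, for $t>0$,
\begin{equation}\label{model}
\begin{aligned}
\dot x_i&=\frac1{N+h-1}\Big(\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i)+\sum_{j=1}^h\phi(x_i,y_j^\tau)(y_j^\tau-x_i)\Big),&& i\le k,\\
\dot x_i&=\frac1{N-1}\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i),&& i>k,\\
\dot y_i&=\frac1{M+k-1}\Big(\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i)+\sum_{j=1}^k\phi^*(y_i,x_j^\tau)(x_j^\tau-y_i)\Big),&& i\le h,\\
\dot y_i&=\frac1{M-1}\sum_{j\ne i}\psi^*(y_i,y_j)(y_j-y_i),&& i>h.
\end{aligned}
\end{equation}
We assume that $\psi,\psi^*,\phi,\phi^*:\RR^2\to(0,\infty)$ are locally Lipschitz. The initial data are continuous on $[-\tau,0]$, where only the leaders' histories matter, and take values in a fixed compact interval $J$. Convergence to consensus is proved in \cite{CP}, in any dimension and without a rate. The role of the number of leaders and of the strength of their influence is explored there numerically.

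\begin{Definition}\label{def}
The \emph{spread} $\Delta(t)$ of a solution is the diameter of the set of all opinions held at times $s\ge t$. For a compact interval $I\subset J$ of length $|I|>0$, let $\cD(I,t)$ be the supremum of $\Delta(t)$ over the initial data with values in $I$. The \emph{consensus time} with accuracy $\varepsilon>0$ is
\[
\cT(I,\varepsilon):=\inf\{t\ge0:\ \cD(I,t)\le\varepsilon\}.
\]
\end{Definition}

The influence functions of \cite{CP} depend on both opinions, and not only on their distance. So an agent may be harder to persuade when it holds some opinions than when it holds others, as in the undelayed models of \cite{ABS}. This feature turns out to change the order of the consensus time. It enters through the \emph{lag function}
\begin{equation}\label{ctwo}
c(u):=\Big(1+\frac{N(N-1)}{kh}\Big)\frac1{\phi(u,u)}+\Big(1+\frac{M(M-1)}{kh}\Big)\frac1{\phi^*(u,u)}.
\end{equation}
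Keeping the populations, the influence functions and $J$ fixed, we prove the following as $\tau\to\infty$.
\begin{enumerate}
\item Let $\varepsilon_*\ge0$ be the largest length of a subinterval of $J$ on which $c$ is constant, and fix $\varepsilon\in(0,|J|)$. Then $\cT(J,\varepsilon)$ has order $\tau^2$ if $\varepsilon>\varepsilon_*$, and order $\tau^3$ if $\varepsilon<\varepsilon_*$ (Theorem \ref{thmA}). An arbitrarily small perturbation of $\phi$ makes $\varepsilon_*=0$.
\item If $c$ is analytic, then, uniformly over the intervals $I\subset J$,
\[
\cT(I,|I|/2)\asymp\frac{\tau^3}{1+\tau\osc_Ic},\qquad\text{where }\osc_Ic:=\max_Ic-\min_Ic
\]
(Theorem \ref{thmB}).
\item If $c\in C^1(J)$ and $c'$ has no zeros, then
\[
\cD(J,t)=(1+o(1))\,\frac{4\tau^2}{t\,\min_J|c'|}\qquad\text{for }\tau^2\ll t\ll\tau^3
\]
(Theorem \ref{thmC}).
\end{enumerate}
The last formula does not involve $\psi$ and $\psi^*$. In Section \ref{appl} we deduce from it that fewer leaders and weaker coupling can give faster consensus.

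The order $\tau^3$ is to be expected. It is the diffusive time scale of linear equations with a long delay at the threshold of stability \cite{LWY,Koz}. The main point of this paper is the shorter, nonlinear scale $\tau^2$, which has the following heuristic explanation. An opinion $u$ needs time $2\tau+c(u)$ to travel to the other population and back. Hence the profile of the opinions over one round trip should evolve, as a function of the number $n$ of trips, like a periodic solution of $u_n+c(u)u_\vartheta=0$. If $c'\neq0$, such solutions form shocks and decay like $1/n$, with a constant found by Lax \cite{Lax}.

Reading a long delay as a space variable is a familiar device, see the survey \cite{YG}, and undelayed chains with state-dependent rates were compared with the Burgers equation by Henkin and Polterovich \cite{HP}. We do not know of an earlier result that derives the consensus time from this picture. The difficulty is that \eqref{model} is in general neither in conservation form nor order preserving. We construct a family of almost conserved functionals, and test their primitives against the solution of an adjoint system. The second step is inspired by the adjoint method of Evans for Hamilton--Jacobi equations \cite{Ev}. The restriction to scalar opinions is necessary for the $\tau^2$ law, see Remark \ref{dim}.

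Section \ref{prel} puts \eqref{model} in a general network form and contains the basic estimates. The order of the consensus time is found in Section \ref{time}, and the exact constant in Section \ref{sharp}. Section \ref{appl} returns to the two populations and their leaders.

\section{Preliminaries}\label{prel}

Consider finitely many agents and a finite set $\cE$ of links. A link $e=(i,j)$ means that $i$ listens to $j$, and $\cE(i)$ is the set of links leaving $i$. The links in a subset $\cE_1$ have delay $L_e=L\ge1$, and the others have delay $L_e=0$. For $e=(i,j)$ we write $z_e(t):=z_j(t-L_e)$ and $\delta_e:=z_e-z_i$. We study
\begin{equation}\label{net}
\dot z_i=\sum_{e\in\cE(i)}f_e(z_i,z_e)\,\delta_e,\qquad t>0,
\end{equation}
with positive, locally Lipschitz functions $f_e$ and continuous data on $[-L,0]$. We assume:
\begin{itemize}
\item[(H)] there is an integer $\nu\ge1$ such that, for all agents $i,j$, some directed walk from $i$ to $j$ contains exactly $\nu$ delayed links.
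\end{itemize}
One such walk is fixed for each pair. Definition \ref{def} applies to \eqref{net} as well. We often use the \emph{maximum principle}: an interval containing all opinions on $[t-L,t]$ contains all later ones. This is standard, see \cite[Lemma 2.1]{CP} and \cite[Lemma 2.2]{CCP1}, and it also follows from \eqref{dual} below. In particular, solutions are global.

For $u\in J$, let $\pi_i(u)>0$ be the invariant measure of the irreducible Markov chain with rates $f_e(u,u)$. Put $F_e(u):=\pi_i(u)f_e(u,u)$ for $e=(i,j)$. We normalize $\pi$ so that
\begin{equation}\label{circ}
\sum_{e\text{ leaving }i}F_e=\sum_{e\text{ entering }i}F_e\quad\text{for all }i,\qquad\sum_{e\in\cE_1}F_e=1,
\end{equation}
and we define the lag function by
\[
c(u):=\sum_i\pi_i(u).
\]
By Cramer's rule, $\pi_i$, $F_e$ and $c$ are Lipschitz on $J$. They are analytic if the functions $f_e(u,u)$ are.

\begin{Remark}\label{shift}
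{\rm System \eqref{model} takes the form \eqref{net} in the variables $z(t)=(x(t),y(t+\tau))$; for such componentwise shifts see \cite{LPKY}. Here $L=2\tau$, the delayed links are those from the first group of leaders to the second, and (H) holds with $\nu=1$. After a time translation by $L$, a solution of either system with data in $I$ gives a solution of the other with data in $I$. So each of the two functions $\cD(I,t+2L)$ is bounded by the other one at time $t$. This difference is irrelevant for all our statements.

In the first population, take $\pi_i=(N+h-1)/(kh\,\phi(u,u))$ for the leaders and $\pi_i=(N-1)/(kh\,\phi(u,u))$ for the others, and proceed symmetrically in the second. Then $F_e=1/(kh)$ on all links between the populations, and $F_{(i,j)}=F_{(j,i)}$ on every link. Hence \eqref{circ} holds, and $c$ is the function \eqref{ctwo}.

More generally, consider any strongly connected network with delays $\tau_e\in\{0,\tau\}$, not all zero. Let $q$ be the greatest common divisor of the numbers of delayed links in its closed walks. There are labels $r_i\in\{0,\dots,q-1\}$ with $r_i-r_j\equiv\tau_e/\tau$ modulo $q$ for each $e=(i,j)$. Shifting the time of agent $i$ by $r_i\tau$ changes the delays into $\tau_e+(r_j-r_i)\tau\in\{0,q\tau\}$, and preserves the total delay of closed walks. We obtain \eqref{net} with $L=q\tau$. The new greatest common divisor is $1$, so (H) holds for large $\nu$.}
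\end{Remark}

From now on, $z$ solves \eqref{net} with data in $I\subset J$, and $a:=|I|$. Unless otherwise stated, the constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the network, the functions $f_e$ and $J$. In particular, they are independent of $L$, $I$ and the data. We write $\|\cdot\|$ for the supremum norm, taken on $I$ for functions of the opinion, and we set
\[
D_i:=\sum_{e\in\cE(i)}\delta_e^2,\qquad D:=\sum_iD_i,\qquad\sigma(t):=\max_j|z_j(t)-z_1(t)|.
\]
Note that $|\dot z_i|\le CD_i^{1/2}$.

Given $b\in I$ and a Lipschitz function $g$ on $I$, let $G_e(v):=\int_b^vF_eg$ and
\begin{equation}\label{H}
\xi(t):=\sum_i\int_b^{z_i(t)}\pi_ig,\qquad A(t):=\sum_{e=(i,j)\in\cE_1}G_e(z_j(t)),\qquad H(t):=\xi(t)+\int_{t-L}^tA(s)\,ds.
\end{equation}

\begin{Lemma}\label{entropy}
We have $\int_0^\infty(D+\sigma^2)\,dt\le CLa^2$. Moreover, for all $b$ and $g$,
\begin{equation}\label{TV}
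\cV:=\int_0^\infty|H'|\,dt\le C(\|g\|+\|g'\|)La^2.
\end{equation}
\end{Lemma}

\begin{proof}
The derivative of the last term of $H$ is $\sum_{e=(i,j)\in\cE}(G_e(z_j)-G_e(z_e))$, since undelayed links contribute zero. By \eqref{circ}, $\sum_eG_e(z_j)=\sum_eG_e(z_i)$. Therefore
\begin{equation}\label{Re}
H'=-\sum_{e=(i,j)\in\cE}R_e,\qquad R_e:=\int_{z_i}^{z_e}\big(F_e(v)g(v)-\pi_i(z_i)f_e(z_i,z_e)g(z_i)\big)\,dv.
\end{equation}
Thus $|H'|\le C(\|g\|+\|g'\|)D$, and \eqref{TV} will follow from the bound on $D$.

Take $g(v)=v-b$. Then
\[
R_e=\int_{z_i}^{z_e}F_e(v)(v-z_i)\,dv+O(a\delta_e^2)\ge\delta_e^2/C,
\]
provided that $a\le a_0$, with $a_0>0$ a small constant. Since $|H|\le CLa^2$, we get $\int_0^\infty D\le CLa^2$.

If $a>a_0$, take $g(v)=e^{\lambda v}$. There is a constant $B$ such that, for $v$ between $z_i$ and $z_e$, the ratio $F_e(v)/(\pi_i(z_i)f_e(z_i,z_e))$ and its inverse are at most $1+B|\delta_e|$. For $y>0$ we have $(e^y-1)/y\ge1+y/2$ and $(1-e^{-y})/y\le(1+y/2)^{-1}$. Hence, with $\delta=|\delta_e|$,
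\[
\frac{R_e}{\pi_i(z_i)f_e(z_i,z_e)g(z_i)}\ge
\begin{cases}
\delta\Big(\dfrac{1+\lambda\delta/2}{1+B\delta}-1\Big)&\text{if }\delta_e\ge0,\\[3mm]
\delta\Big(1-\dfrac{1+B\delta}{1+\lambda\delta/2}\Big)&\text{if }\delta_e<0.
\end{cases}
\]
With $\lambda=2B+2$ we obtain $R_e\ge\delta_e^2/C$ again. Now $|H|\le CL\le CLa^2/a_0^2$, and the bound on $D$ follows.

Finally, let $t\ge\nu L$. Following the walks of (H) from $j$ to $1$ and from $1$ to $1$, we compare both $z_j(t)$ and $z_1(t)$ with $z_1(t-\nu L)$. This gives $\sigma(t)^2\le C\sum_{m=0}^\nu D(t-mL)$. For $t<\nu L$ we use $\sigma\le a$.
\end{proof}

\begin{Lemma}\label{diffusive}
For $t\ge2L$ we have $\Delta(t)\le Ca\,(L^3/t)^{1/2}$. In particular, all opinions converge to a common value $z_\infty$, and $\Delta(C_0L^3)\le a/2$ for a constant $C_0\ge2$.
\end{Lemma}

\begin{proof}
By Lemma \ref{entropy}, $[0,t]$ contains an interval of length $2L$ on which $\int D\le CL^2a^2/t$. By the Cauchy--Schwarz inequality, each $z_i$ varies there by at most $Ca(L^3/t)^{1/2}$. At some time in the second half of this interval, $D\le CLa^2/t$. As the network is connected, all opinions held in the interval lie within $Ca(L^3/t)^{1/2}$ of each other. We conclude by the maximum principle.
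\end{proof}

We now introduce the adjoint system. Put $w_e(t):=f_e(z_i(t),z_e(t))$ for $t\ge0$ and $w_e(t):=w_e(0)$ for $t<0$, so that $1/C\le w_e\le C$. For a family of functions $\Phi=(\Phi_i)$, with $\Phi_e(t):=\Phi_j(t-L_e)$, define
\[
(\cL\Phi)_i:=\Phi_i'-\sum_{e\in\cE(i)}w_e(\Phi_e-\Phi_i),\qquad\alpha_i:=\sum_{e\in\cE(i)\cap\cE_1}w_e.
\]
Then $\cL z=0$. Fix an agent $i_*$ and times $0\le t_0\le T\le2L^3$, and set
\[
z_*:=z_{i_*}(T),\qquad n:=1+\frac{T-t_0}L,\qquad S:=\nu L+1.
\]
Observe that $n/L\le C\sqrt n\le CL$. Let $\gamma=(\gamma_i)$ vanish for $t>T$, let $\gamma(T)$ be the indicator of $i_*$, and solve backward in time
\begin{equation}\label{adj}
-\gamma_j'(t)=-\gamma_j(t)\sum_{e\in\cE(j)}w_e(t)+\sum_{e=(i,j)\text{ entering }j}(\gamma_iw_e)(t+L_e),\qquad t<T.
\end{equation}
By variation of constants, $\gamma\ge0$. We write $\bar\gamma:=\sum_i\gamma_i$ and
\begin{align*}
\langle\Phi\rangle_t&:=\sum_i\gamma_i(t)\Phi_i(t)+\sum_{e=(i,j)\in\cE_1}\int_t^{t+L}\gamma_iw_e\Phi_e\,ds,\\
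[\Phi]&:=\sum_i\int_{t_0}^T\gamma_i\alpha_i\Phi_i\,dt.
\end{align*}
One may think of a random walker who traces the opinion $z_*$ back through the links. Then $[\Phi]$ is the expected sum of $\Phi$ over its passages through delayed links.

By \eqref{adj}, $\frac d{dt}\langle\Phi\rangle_t=\sum_i\gamma_i(\cL\Phi)_i$. Hence, if $\Phi$ is continuous on $[t-L,T]$ and Lipschitz on $[t,T]$,
\begin{equation}\label{dual}
\Phi_{i_*}(T)-\langle\Phi\rangle_t=\sum_i\int_t^T\gamma_i(\cL\Phi)_i\,ds.
\end{equation}
In particular $\langle1\rangle_t=1$ for all $t\le T$. So $\bar\gamma\le1$, and $\langle\Phi\rangle_t$ is an average of values taken by $\Phi$ on $[t-L,t]$.

\begin{Lemma}\label{adjoint}
For all $t\in\RR$ and $b\in I$,
\begin{gather}
\int_t^{t+L}\bar\gamma\,ds\le C,\qquad\sum_i\int_{t_0}^T\gamma_iD_i^{1/2}\,ds\le Ca\sqrt n,\label{ad1}\\
[1]=n+O(\sqrt n),\qquad[z-b]=n(z_*-b)+O(a\sqrt n).\label{ad2}
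\end{gather}
If $t_0\ge S$, then also
\begin{equation}\label{ad3}
\sum_i\int_{t_0}^T\gamma_i(t)\max_j|z_j(t-S)-z_i(t)|\,dt\le Ca\sqrt n.
\end{equation}
\end{Lemma}

\begin{proof}
Let $t\le T$ and $0\le r\le1$. From \eqref{adj} we get $\gamma_i(t-r)\ge\gamma_i(t)/C$. Inserting this in the source term, we get $\gamma_j(t-L_e-r)\ge r\gamma_i(t)/C$ for each link $e=(i,j)$. We iterate along a walk of (H) starting at $i$, with values of $r$ adding up to $1$. If the walk visits the agent $l$ after $m$ delayed links, we obtain
\begin{equation}\label{harnack}
\gamma_l(t-mL-1)\ge\gamma_i(t)/C.
\end{equation}
In particular $\gamma_j(t-S)\ge\bar\gamma(t)/C$ for every $j$. Choose $j$ to be the origin of a delayed link. Since $\langle1\rangle_t\equiv1$, the integral of $\gamma_j$ over any interval of length $L$ is at most $C$. This proves the first bound in \eqref{ad1}, and so $\int_{t_0}^T\bar\gamma\le Cn$.

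For $\Phi=(z-b)^2$ we have $(\cL\Phi)_i=-\sum_{e\in\cE(i)}w_e\delta_e^2$. Thus \eqref{dual} gives
\begin{equation}\label{QV}
\sum_i\int_0^T\gamma_iD_i\,dt\le Ca^2,
\end{equation}
and the second bound in \eqref{ad1} follows by the Cauchy--Schwarz inequality.

The difference $z_j(t-S)-z_i(t)$ is the sum of $-\int_0^1\dot z_i(t-r)\,dr$ and of terms $\delta_e(t-mL-1)$, where $e$ runs along the walk from $i$ to $j$ and $m$ counts the delayed links before $e$. By \eqref{harnack}, the bound $\gamma_i(t)\le C\gamma_i(t-r)$ and \eqref{QV}, the square of each term has integral at most $Ca^2$ against $\gamma_i(t)\,dt$ on $[t_0,T]$. The Cauchy--Schwarz inequality gives \eqref{ad3}.

Finally, $\langle z-b\rangle_t=z_*-b$ on $[0,T]$. Integrating over $[t_0,T]$ and dividing by $L$,
\[
(n-1)(z_*-b)=O\Big(\frac{na}L\Big)+\sum_{e=(i,j)\in\cE_1}\int_{t_0}^T\gamma_iw_e\,(z_e-b)\min\Big\{1,\frac{s-t_0}L\Big\}\,ds.
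\]
By \eqref{ad1}, replacing the minimum by $1$ and $z_e$ by $z_i$ costs $O(a\sqrt n)$. This proves the second formula in \eqref{ad2}. The first follows in the same way from $\langle1\rangle_t=1$.
\end{proof}

The next lemma expresses that the walker waits, on average, a time $c(z)$ between two delayed links.

\begin{Lemma}\label{average}
Let $p_i(t)=G(z_i(t))+\zeta(t)$, with $G$ Lipschitz on $I$ and $\zeta$ Lipschitz on $[t_0-L,T]$. Put $B:=\|G\|+a\|G'\|+\|\zeta\|$. Then
\[
\Big|\sum_i\int_{t_0}^T\gamma_ip_i\,dt-[c(z)p]\Big|\le CB\sqrt n+C\int_{t_0}^T\bar\gamma(t)\big(|\zeta'(t)|+|\zeta(t)-\zeta(t-L)|\big)\,dt.
\]
\end{Lemma}

\begin{proof}
For $u\in J$, consider the linear system
\[
\sum_{e=(i,j)\in\cE(i)}f_e(u,u)\big(\chi_i(u)-\chi_j(u)\big)=c(u)\sum_{e\in\cE(i)\cap\cE_1}f_e(u,u)-1,\qquad\chi_1(u)=0.
\]
Its right-hand side is orthogonal to $\pi(u)$, by \eqref{circ} and the definition of $c$. So it has a unique solution, which is Lipschitz in $u$. Let $\Phi_i:=\chi_i(z_i)p_i$. In $(\cL\Phi)_i$ we replace each $z_e$ by $z_i$ and $\zeta(t-L)$ by $\zeta(t)$, and we use $|\dot z_i|\le CD_i^{1/2}$. We find
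\[
(\cL\Phi)_i=\big(c(z_i)\alpha_i-1\big)p_i+O\Big((B+\|G'\|)D_i^{1/2}+|\zeta'(t)|+|\zeta(t)-\zeta(t-L)|\Big).
\]
Since $|\Phi|\le CB$ and $a\le|J|$, the claim follows from \eqref{dual} and \eqref{ad1}.
\end{proof}

Given $b$ and $g$, with $A$ and $H$ as in \eqref{H}, we set $c_b:=c(b)$, $\ell:=L+c_b$ and
\[
G(v):=\int_b^vg,\qquad Q(v):=\int_b^v(c-c_b)g,\qquad P(t):=\int_0^t\Big(A-\frac H\ell\Big)ds,\qquad W(t):=\int_{t-L}^t|H'|\,ds.
\]
Note that $|P'|\le Ca\|g\|$ and $\int_L^\infty W\le L\cV$. The function $P$ satisfies an approximate Hamilton--Jacobi equation, and it has a representation along the walker.

\begin{Lemma}\label{potential}
For $t\ge L$ and $u\in I$, with $\rho:=\max_j|z_j(t)-u|$, we have
\begin{align}
P'(t)&=G(u)-H(t)/\ell+O(\|g\|\rho),\label{P1}\\
P(t)-P(t-L)+c_bP'(t)&=-Q(u)+O\big(\|g\|\rho+W(t)\big).\label{P2}
\end{align}
Let $t_0=S+L\le T$ and $p_i(t):=G(z_i(t))-H(t-S)/\ell$. Then there is an average $\bar P$ of values of $P$ on $[0,L]$ such that
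\begin{equation}\label{P3}
P(T-S)-\bar P=\big[(c(z)-c_b)p-Q(z)\big]+O\big(\cV+a\|g\|\sqrt n\big).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{circ} and the definition of $c$, we have $A(t)=G(u)+O(\|g\|\rho)$ and $\xi(t)=Q(u)+c_bG(u)+O(\|g\|\rho)$. The first relation gives \eqref{P1}. By \eqref{H},
\[
P(t)-P(t-L)=H(t)-\xi(t)-\frac1\ell\int_{t-L}^tH\,ds=\frac{c_b}\ell H(t)-\xi(t)+O(W(t)).
\]
So the left-hand side of \eqref{P2} equals $c_bA(t)-\xi(t)+O(W(t))$, and \eqref{P2} follows.

Now let $\Phi_i(t):=P(t-S)$ for all $i$, and $\bar P:=\langle\Phi\rangle_{t_0}$. We apply \eqref{P1} and \eqref{P2} at time $t-S$ with $u=z_i(t)$:
\begin{align*}
(\cL\Phi)_i&=P'(t-S)+\alpha_i\big(P(t-S)-P(t-S-L)\big)\\
&=p_i-\alpha_i\big(c_bp_i+Q(z_i)\big)+O\Big(\|g\|\max_j|z_j(t-S)-z_i(t)|+W(t-S)\Big).
\end{align*}
We insert this in \eqref{dual}. The first error is controlled by \eqref{ad3}. For the second, Fubini's theorem and \eqref{ad1} give $\int_{t_0}^T\bar\gamma(t)W(t-S)\,dt\le C\cV$. Finally, Lemma \ref{average} with $\zeta(t)=-H(t-S)/\ell$ replaces $\sum_i\int\gamma_ip_i$ by $[c(z)p]$, with an error $O(a\|g\|\sqrt n+\cV)$.
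\end{proof}

For the lower bounds we need solutions that follow a prescribed profile.

\begin{Lemma}\label{track}
Let $v\in C^2([-L,T];I)$ satisfy $|v'|\le Ba/L$ and, for $t\ge0$,
\[
|v''(t)|+|v'(t)-v'(t-L)|\le Ba/L^2.
\]
Let $z_i=v$ on $[-L,0]$ for all $i$. Then, with $t_0=0$,
\[
z_*-v(T)=-\big[v-v(\cdot-L)+c(z)v'\big]+O\big(Ba\sqrt n/L\big).
\]
\end{Lemma}

\begin{proof}
Apply \eqref{dual} to $\Phi_i=z_i-v$, for which $\langle\Phi\rangle_0=0$ and $(\cL\Phi)_i=-v'-\alpha_i(v-v(\cdot-L))$. Then use Lemma \ref{average} with $G=0$ and $\zeta=v'$, recalling that $\int_0^T\bar\gamma\le Cn$ and $n/L\le C\sqrt n$.
\end{proof}

\section{The consensus time}\label{time}

The following estimate is the core of the paper. Any variation of $c$ over the range of the opinions forces this range to shrink on the time scale $L^2$.

\begin{Proposition}\label{contract}
There is a constant $C_1$ with the following property. Suppose that $\omega:=\osc_Ic>0$, and let $K\ge1$ satisfy $\|c'\|\le K\omega/a$. Then
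\[
\Delta\Big(\frac{C_1K^2L^2}\omega\Big)\le\Big(1-\frac1{C_1K^2}\Big)a.
\]
\end{Proposition}

\begin{proof}
Let $R\ge1$ be a large constant, to be chosen, and put $T_1:=RK^2L^2/\omega$, $\kappa:=1/(RK^2)$ and $C_1:=C_0R$. If $T_1>L^3$, the claim follows from Lemma \ref{diffusive}. So let $T_1\le L^3$, and suppose by contradiction that $\Delta(T_1)>(1-\kappa)a$. By the maximum principle, each endpoint of $I$ is then within $\kappa a$ of an opinion held during $[T_1,T_1+L]$. Since $\omega\le C$, we may assume $T_1\ge4(S+L)$.

\emph{Step 1: choice of the functional.} Let $u$ be a median of $z_1$ on the time interval $[L,T_1/2]$. The oscillation of $c$ is at least $\omega/2$ on one of the two parts into which $u$ divides $I$. Changing $z$ into $-z$ if necessary, we assume that it is the upper part. Take
\[
b:=\max I,\qquad g:=c-c_b,\qquad\text{so that}\quad Q(v)=-\int_v^b(c-c_b)^2\le0.
\]
There is $v\in[u,b]$ with $|g(v)|\ge\omega/4$. Then $b-v\ge a/(4K)$, and $|g|\ge\omega/8$ on $[v,v+a/(8K)]$. Hence $Q\le-\omega^2a/(512K)$ to the left of $u$.

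Choose $i_*$ and $T\in[T_1,T_1+L]$ with $b-z_*\le\kappa a$, and let $t_0=S+L$. Then $T_1/(2L)\le n\le T_1/L$. Since $z_1\le u$ on a subset of $[L,T-S]$ of measure at least $T_1/8$,
\begin{equation}\label{c1}
-\frac1\ell\int_L^{T-S}Q(z_1)\,dt\ge\frac{n\omega^2a}{CK}.
\end{equation}
Moreover, $\|g\|\le\omega$ and $\|g'\|\le K\omega/a$. By \eqref{TV} and $\sqrt n\le L$,
\begin{equation}\label{c2}
La\|g\|+\cV+a\|g\|\sqrt n\le CKLa\omega.
\end{equation}

\emph{Step 2: growth of $P$.} We integrate \eqref{P2}, with $z_1(t)$ in place of $u$, over $[L,T-S]$. The left-hand side gives
\[
\int_{T-S-L}^{T-S}P\,dt-\int_0^LP\,dt+c_b\big(P(T-S)-P(L)\big)=\ell P(T-S)+O(L^2a\|g\|).
\]
On the right-hand side, $\int W\le L\cV$, and $\int_L^{T-S}\sigma\le CLa\sqrt n$ by Lemma \ref{entropy}. Thus \eqref{c1} and \eqref{c2} yield
\begin{equation}\label{c3}
P(T-S)\ge\frac{n\omega^2a}{CK}-CKLa\omega.
\end{equation}

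\emph{Step 3: $P$ along the walker.} We have $|c(z_i)-c_b|\le K\omega(b-z_i)/a$, $|p_i|\le Ca\omega$ and $|Q(z_i)|\le\omega^2(b-z_i)$. Also, $|\bar P|\le CLa\omega$. Therefore \eqref{P3}, \eqref{c2} and \eqref{ad2} give
\[
P(T-S)\le CK\omega^2[b-z]+CKLa\omega\le CK\omega^2n\kappa a+CKLa\omega.
\]
Comparing with \eqref{c3} and dividing by $n\omega^2a/K$, we arrive at
\[
1\le C\Big(K^2\kappa+\frac{K^2L}{n\omega}\Big)\le\frac{3C}R,
\]
with $C$ independent of $R$ and $K$. For $R$ large this is a contradiction.
\end{proof}

\begin{Proposition}\label{lower}
For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all $I\subset J$ and $L\ge C_\eta$,
\[
\cT\big(I,(1-\eta)|I|\big)\ge\frac1{C_\eta}\,\frac{L^3}{1+L\osc_Ic}.
\]
\end{Proposition}

\begin{proof}
Let $\omega:=\osc_Ic$, let $b$ be the midpoint of $I$, and put $v(t):=b+\frac a2\sin(2\pi t/\ell)$. Since $v(t-L)=v(t+c_b)$, Lemma \ref{track} applies with $B\le C$, and
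\[
v-v(\cdot-L)+c(z_i)v'=(c(z_i)-c_b)v'+O(a/L^2).
\]
Hence $|z_*-v(T)|\le Ca(n\omega+\sqrt n)/L$. Let $T_1:=\theta L^3/(1+L\omega)$, with $\theta\in(0,1)$. If $L\ge C/\theta$, then $T_1\ge2\ell$, and
\[
|z_i(T)-v(T)|\le C\sqrt\theta\,a\qquad\text{for all }i\text{ and all }T\in[0,T_1].
\]
Choose $\theta$ with $C\sqrt\theta\le\eta/4$. As $v$ takes all values of $I$ during $[T_1/2,T_1]$, we get $\Delta(T_1/2)>(1-\eta)a$.
\end{proof}

We can now prove the first two main results. By Remark \ref{shift}, they apply to \eqref{model} with $L=2\tau$ and $c$ given by \eqref{ctwo}.

\begin{Theorem}\label{thmA}
Consider \eqref{net} under {\rm(H)}, with positive, locally Lipschitz influence functions. Let $\varepsilon_*\ge0$ be the largest length of a subinterval of $J$ on which $c$ is constant, and let $0<\varepsilon<|J|$. Then, for large $L$,
\[
\cT(J,\varepsilon)\asymp L^2\quad\text{if }\varepsilon>\varepsilon_*,\qquad\qquad\cT(J,\varepsilon)\asymp L^3\quad\text{if }\varepsilon<\varepsilon_*,
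\]
with constants that may depend on $\varepsilon$. In particular, $\cT(J,\varepsilon)=O(L^2)$ for every fixed $\varepsilon>0$ if and only if $c$ is constant on no subinterval of $J$.
\end{Theorem}

\begin{proof}
Let $\varepsilon>\varepsilon_*$. By compactness, $\osc_Ic$ has a positive lower bound over the intervals $I\subset J$ with $|I|\ge\varepsilon$. So Proposition \ref{contract} applies to all of them with the same $K$. A solution restarted at time $t+L$ has data in an interval of length $\Delta(t)$. Hence a bounded number of applications of the proposition brings the spread below $\varepsilon$. The lower bound is Proposition \ref{lower} with $I=J$.

If $\varepsilon<\varepsilon_*$, the upper bound is Lemma \ref{diffusive}. The lower bound is Proposition \ref{lower}, applied to an interval of length $\varepsilon_*$ on which $c$ is constant.
\end{proof}

We say that $c$ has \emph{finite type} if $c\in C^1(J)$ and $c'$ is the product of a polynomial $\Pi$ and a continuous function without zeros on $J$. This is the case if $c$ is analytic near $J$. It is also the case, with $\Pi=1$, if $c\in C^1(J)$ and $c'$ has no zeros.

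\begin{Theorem}\label{thmB}
In the setting of Theorem \ref{thmA}, suppose that $c$ has finite type. Then, for large $L$ and uniformly over the intervals $I\subset J$,
\begin{equation}\label{law}
\cT(I,|I|/2)\asymp\frac{L^3}{1+L\osc_Ic}.
\end{equation}
Suppose also that $c$ is not constant. Let $\beta-1$ be the largest multiplicity of a zero of $\Pi$ in $J$, with $\beta=1$ if there is none. Then $\cT(J,\varepsilon)\le CL^2\varepsilon^{-\beta}$ for all $\varepsilon>0$, and
\[
\cT(J,\varepsilon)\asymp L^2\varepsilon^{-\beta}\qquad\text{uniformly for }L^{-1/\beta}\le\varepsilon\le|J|/2.
\]
\end{Theorem}

\begin{proof}
The lower bound in \eqref{law} is Proposition \ref{lower}, and $\cT(I,|I|/2)\le C_0L^3$ by Lemma \ref{diffusive}. So we may assume $\Pi\ne0$, and it remains to show that $\cT(I,|I|/2)\le CL^2/\osc_Ic$.

Each $I$ contains an interval $I'$ of length $|I|/(1+\deg\Pi)$ on which $c$ is monotone. Hence $\osc_Ic\ge C^{-1}\int_{I'}|\Pi|$. By scaling and the equivalence of norms on polynomials of a given degree,
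\[
\osc_Ic\asymp|I|\max_I|\Pi|\asymp|I|\max_I|c'|.
\]
For the same reason, $\osc_{I''}c\ge C^{-1}\osc_Ic$ whenever $I''\subset I$ and $|I''|\ge|I|/2$. Thus Proposition \ref{contract} applies on every interval with the same $K$, and a bounded number of applications proves \eqref{law}.

Every $I$ contains a point at distance at least $|I|/C$ from the real zeros of $\Pi$, so $\osc_Ic\ge|I|^\beta/C$. Summing the halving times over the lengths $2^{-m}|J|>\varepsilon$, we get $\cT(J,\varepsilon)\le CL^2\varepsilon^{-\beta}$. For the converse, apply \eqref{law} to an interval of length $2\varepsilon$ containing a zero of multiplicity $\beta-1$, or to any interval of that length if $\beta=1$. On it, $\osc c\le C\varepsilon^\beta$.
\end{proof}

\begin{Remark}
{\rm The diameter $d(t)$ used in \cite{CP} compares opinions at the same instant, so $d(t)\le\Delta(t)$. For \eqref{model}, the solution of Proposition \ref{lower} has, up to a time translation, $x_i(t)$ close to $v(t)$ and $y_j(t)$ close to $v(t-\tau)=2b-v(t)+O(a/\tau)$. Its diameter therefore comes back close to $a$ in every period. Hence, for \eqref{model}, Theorems \ref{thmA} and \ref{thmB} remain true with $\sup_{s\ge t}d(s)$ in place of $\Delta(t)$.}
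\end{Remark}

\section{The sharp decay constant}\label{sharp}

When $c'$ has no zeros, Theorem \ref{thmB} gives $\Delta(t)\le CL^2/t$. We now identify the constant.

\begin{Theorem}\label{thmC}
In the setting of Theorem \ref{thmA}, suppose that $c\in C^1(J)$ and that $c'$ has no zeros. Let $L\to\infty$, and let $t_1=t_1(L)$ satisfy $t_1/L^2\to\infty$ and $t_1/L^3\to0$. Then, uniformly over the initial data with values in $J$,
\begin{equation}\label{up}
\sup_{t\ge t_1}\max_i|z_i(t)-z_\infty|\le(1+o(1))\,\frac{L^2}{2\,|c'(z_\infty)|\,t_1}.
\end{equation}
Moreover,
\begin{equation}\label{exact}
\cD(J,t_1)=(1+o(1))\,\frac{L^2}{t_1\min_J|c'|}.
\end{equation}
\end{Theorem}

\begin{proof}
Changing $z$ into $-z$ if necessary, we assume $c'>0$. Fix $\theta\in(0,1)$. In this proof the constants may depend on $\theta$, which tends to zero at the end.

\emph{Step 1: a lower bound for the increment of $P$.} By Theorem \ref{thmB}, all opinions after time $\theta t_1$ lie in an interval $I\subset J$ of length $a:=CL^2/(\theta t_1)$. We move the origin of time to $\theta t_1+L$. By the maximum principle, it is enough for \eqref{up} to estimate $z_*=z_{i_*}(T)$ for every $i_*$ and every $T\in[(1-\theta)t_1-L,(1-\theta)t_1]$. With $t_0=S+L$, we have
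\[
n\sim(1-\theta)t_1/L,\qquad a\to0,\qquad na\asymp L,\qquad\sqrt n=o(L).
\]
Take $b:=z_\infty$, $g:=1$ and $\mu:=c'(b)$. By \eqref{TV}, $\cV\le CLa^2=o(La)$. Since $H(t)\to0$ as $t\to\infty$, we have $|H|\le\cV$, and so $p_i=z_i-b+O(a^2)$. By the uniform continuity of $c'$,
\[
c(v)-c_b=\mu(v-b)+o(a),\qquad Q(v)=\frac\mu2(v-b)^2+o(a^2),\qquad v\in I.
\]
Now \eqref{P3}, the inequality $[z-b]^2\le[1]\,[(z-b)^2]$ and \eqref{ad2} give
\begin{equation}\label{s1}
P(T-S)-\bar P=\frac\mu2\big[(z-b)^2\big]+o(La)\ge\frac\mu2\,n(z_*-b)^2-o(La).
\end{equation}

\emph{Step 2: an upper bound for the increment of $P$.} We claim that, uniformly for $s\in[0,L]$,
\begin{equation}\label{s2}
P(T-S)-P(s)\le\frac{L^2}{8\mu n}+o(La).
\end{equation}
By \eqref{P1} and \eqref{P2} with $u=z_1(t)$, for $t\ge L$ we have
\[
P(t)-P(t-L)+c_bP'(t)+\frac\mu2P'(t)^2\le o(a^2)+C\big(\sigma(t)+W(t)\big).
\]
Fix $\eta\in(0,1/2)$, and denote by a tilde the average over $[t,t+\eta L]$. By Jensen's inequality, the same estimate holds for $\tilde P,\tilde\sigma,\tilde W$. Moreover, $|\tilde P-P|\le C\eta La$ and $|\tilde P''|\le Ca/(\eta L)$. For $|y|\le1$, we expand $\tilde P(t+c_b+y)$ around $t$ and use $y\tilde P'-\frac\mu2(\tilde P')^2\le y^2/(2\mu)$. We get
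\begin{equation}\label{s3}
\tilde P(t+c_b+y)-\tilde P(t-L)\le\frac{y^2}{2\mu}+o(a^2)+C\Big(\frac a{\eta L}+\tilde\sigma(t)+\tilde W(t)\Big).
\end{equation}
Let $m$ be an integer nearest to $(T-S-s)/\ell$, and define $y$ by $T-S-s=m(\ell+y)$. Then $m\sim n$ and $|y|\le\ell/(2m)\to0$. We add the inequalities \eqref{s3} at the times $t=s+L+l(\ell+y)$, $0\le l<m$. The left-hand sides telescope to $\tilde P(T-S)-\tilde P(s)$. The averaging intervals are disjoint, so by Lemma \ref{entropy} the terms $\tilde\sigma+\tilde W$ add up to at most
\[
\frac1{\eta L}\int_L^{T+L}(\sigma+W)\,dt\le\frac C\eta\big(a\sqrt n+\cV\big)=o(La).
\]
Also, $m\cdot o(a^2)$ and $ma/(\eta L)$ are $o(La)$, while $my^2/(2\mu)\le\ell^2/(8\mu m)$. This gives \eqref{s2} up to an error $C\eta La$. Since $\eta$ is arbitrary, the claim follows.

As $\bar P$ is an average of values of $P$ on $[0,L]$ and $La\asymp L^2/n$, we deduce from \eqref{s1} and \eqref{s2} that
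\[
|z_*-z_\infty|\le(1+o(1))\frac L{2\mu n}=(1+o(1))\frac{L^2}{2\mu(1-\theta)t_1}.
\]
This proves \eqref{up}, and hence the upper bound in \eqref{exact}.

\emph{Step 3: solutions that attain the bound.} Now let $b$ be an interior point of $J$ with $\mu:=c'(b)\le(1+\theta)\min_Jc'$. Choose a smooth $1$-periodic function $V_0$ with range $[-\frac12,\frac12]$ and $V_0'\ge-(1+\theta)$. By the method of characteristics, the problem
\[
V_s+VV_\vartheta=0,\qquad V(0,\cdot)=V_0,
\]
has a smooth solution $V(s,\vartheta)$ for $-s_0\le s\le(1+2\theta)^{-1}$, with some $s_0>0$. Each $V(s,\cdot)$ has the same range as $V_0$. Put
\[
a:=\frac{L^2}{(1+3\theta)\mu t_1},\qquad\lambda:=\frac{\mu a}\ell,\qquad v(t):=b+aV\Big(\frac{\lambda t}\ell,\frac t\ell\Big).
\]
Then $a\to0$ and $La\to\infty$. For large $L$, the function $v$ is defined on $[-2L,t_1+2L]$, takes values in $I:=[b-\frac a2,b+\frac a2]\subset J$, and satisfies the assumptions of Lemma \ref{track} with $B\le C$. By periodicity and Taylor's formula,
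\[
v(t)-v(t-L)=a\lambda V_s-c_bv'(t)+O(a/L^2),\qquad(c(v)-c_b)v'=a\lambda VV_\vartheta+o(a^2/L).
\]
Hence $v-v(\cdot-L)+c(v)v'=o(a^2/L)$. Let $z$ be the solution with data $v$. For $T\le t_1+2L$ we have $n\le CL/a$, and Lemma \ref{track} gives
\[
|z_*-v(T)|\le o(a)+\frac{Ca}L\big[\,|z-v|\,\big].
\]
Let $E_m$ be the maximum of $|z_i(t)-v(t)|$ over all $i$ and $0\le t\le\min\{mL,t_1+2L\}$. By \eqref{ad1},
\[
E_m\le o(a)+\frac{Ca}L\sum_{l=1}^mE_l.
\]
Only $m\le CL/a$ is needed, so the discrete Gr\"onwall inequality gives $z_i=v+o(a)$ on $[0,t_1+2L]$. During $[t_1,t_1+2L]$, the function $v$ sweeps an interval of length $(1-o(1))a$. Thus $\Delta(t_1)\ge(1-o(1))a$, and letting $\theta\to0$ completes the proof.
\end{proof}

\begin{Remark}\label{dim}
{\rm The $L^2$ law fails for opinions in $\RR^d$, $d\ge2$. Suppose that $c$ is $C^2$ on a ball. Then $c$ is constant, say equal to $c_b$, along some nonconstant $1$-periodic $C^2$ curve $U$ in the ball: if $c$ is not constant, go back and forth on an arc of a regular level set. The proof of Lemma \ref{track} uses only \eqref{dual}, \eqref{ad1} and the case $G=0$ of Lemma \ref{average}, which hold for vector opinions with the same proofs. For $v(t)=U(t/(L+c_b))$ it gives
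\[
|z_*-v(T)|\le\frac{C\sqrt n}L+\frac CL\big[\,|z-v|\,\big].
\]
As in Step 3, $z_i-v\to0$ uniformly on $[0,RL^2]$ for every fixed $R$. So, if $\varepsilon$ is smaller than the diameter of the curve, the consensus time divided by $L^2$ tends to infinity.}
\end{Remark}

\section{Application to the choice of the leaders}\label{appl}

We return to \eqref{model}. If $\phi$ and $\phi^*$ are constant, or depend only on the difference of the opinions, then $c$ is constant and the consensus time has order $\tau^3$. This situation is unstable. Given any $\phi$, replace $1/\phi(u,v)$ by $1/\phi(u,v)+\delta u$ on $J^2$, with $|\delta|$ small. By \eqref{ctwo}, this adds to $c$ a fixed positive multiple of $\delta u$. Intervals on which the new lag function is constant have disjoint interiors for different $\delta$. Hence $\varepsilon_*=0$ for all but countably many small $\delta$, and the order drops to $\tau^2$ by Theorem \ref{thmA}.

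Theorem \ref{thmC} shows how each parameter acts in this faster regime. Suppose that the leaders' resistance to persuasion is described by a common function $r>0$ of their opinion, and that $K_1,K_2>0$ are the strengths of the two couplings.

\begin{Corollary}
Let $\phi(u,u)=K_1/r(u)$ and $\phi^*(u,u)=K_2/r(u)$ on $J$, where $r\in C^1(J)$ and $r'$ has no zeros. Keep $N,M,k,h$ and the influence functions fixed. If $\tau\to\infty$, $t/\tau^2\to\infty$ and $t/\tau^3\to0$, then system \eqref{model} satisfies
\[
\cD(J,t)=(1+o(1))\,\frac{4\tau^2}{t\min_J|r'|}\left(\frac1{K_1}\Big(1+\frac{N(N-1)}{kh}\Big)+\frac1{K_2}\Big(1+\frac{M(M-1)}{kh}\Big)\right)^{-1}.
\]
\end{Corollary}

\begin{proof}
Combine \eqref{ctwo}, Remark \ref{shift} and \eqref{exact}.
\end{proof}

The leading term increases with $kh$, $K_1$ and $K_2$. In this regime, therefore, the best choice is one leader on each side, and doubling both coupling strengths doubles the worst-case spread. This does not contradict the simulations of \cite{CP} in favor of a strong influence on decision makers, since those concern a one-way coupling and a moderate delay. It shows that stronger influence need not help when the exchange is two-way and slow. We make no claim about limits in which $N$ or $M$ grows, or $K_1$ or $K_2$ tends to zero, together with $\tau$.

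\end{document}
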